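# Stochastic Target Constraints with a Singular Boundary, and Brownian Motion on Generic Mean Curvature Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider optimal control under an almost sure terminal constraint, in weak formulation, when the state is a martingale in $\mathbb R^n$ diffusing along a hyperplane chosen by the controller. The target is closed with compact boundary. The viability domain is then a time-reversed level set mean curvature flow, and its boundary is in general singular. We prove that exactly one admissible law starts from every *tame* boundary point. Tameness is a stability condition with respect to the target which is weaker than any Hölder bound. If the target is $\{g\ge c\}$, with $g$ Lipschitz and constant outside a compact set, then all boundary points, singular or not, are tame for every $c$ outside a set of Hausdorff dimension zero. For these levels, in every dimension, the flow carries a unique Brownian motion and the heat equation on the flow has a unique viscosity solution. This solution is the Dirichlet datum that characterizes the constrained value function. No partial regularity theory is used.

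**Key words:** Stochastic target constraint, viability domain, level set mean curvature flow, martingale problem, coupling.

**Mathematical subject classifications:** Primary 93E20, 53E10; secondary 49L25, 60J60.

## 1 Introduction

This paper concerns the boundary behaviour of the constrained control problem
$$V(t,z):=\sup\big\{\mathbb E[f(Z_T)]\ :\ Z_T\in G\ \text{ a.s.}\big\},\tag{1.1}$$
where $G\subset\mathbb R^n$ is closed with compact boundary and
$$Z_s=z+\sqrt2\int_t^s(I-\nu_r\nu_r^\top)\,dW_r .\tag{1.2}$$
The control $\nu$ takes values in the unit sphere. We work in the weak relaxed formulation.

Bouchard, Elie and Imbert [4] proposed to solve problems of this type in three steps. One computes the viability domain $D$, on which the constraint can be met. One then solves a lower-dimensional equation on its boundary. Finally, one uses that solution as a Dirichlet datum for the Hamilton-Jacobi-Bellman equation in $D$. They justified the second step when the boundary is a smooth graph and a single control is tangent to it [4, Proposition 3.2].

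Smoothness has remained a hypothesis since. Bouchard, Gnecco Heredia, Moreau and Pham [5] obtain it from uniform ellipticity in the case of expectation constraints. They also point out that the test function formulation designed in [4] for non-smooth boundaries is void when the boundary is absorbing. Bayraktar, Ding and Ekren [3] allow several tangent controls, again on a smooth boundary.

For (1.2), smoothness is not available. By Soner and Touzi [22, 23] and Buckdahn, Cardaliaguet and Quincampoix [6], $D$ is the level set mean curvature flow [7, 13] of $G$, run backward in time, and this flow develops singularities from smooth data. On a smooth piece of the boundary, the only admissible motion is Brownian motion on the moving hypersurface (see [23], and [1] for this process). The second step of [4] thus leads to the following question.

*Is there only one Brownian motion, and is the heat equation well posed, on a mean curvature flow with singularities?*

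We give a positive answer at every boundary point which is tame in the sense of Definition 2.1 (Theorem 3.2). For $G=\{g\ge c\}$, with $g$ Lipschitz and constant outside a compact set, we show that *every* boundary point is tame unless $c$ belongs to a set of Hausdorff dimension zero (Theorem 3.3). Whenever all boundary points are tame, the three steps of [4] are valid across the singularities (Theorem 3.4). Two further facts require no tameness: the boundary is absorbing, and controls issued from it are never genuinely relaxed (Theorem 3.1).

The closest result we know of at a singular point is due to Coulibaly-Pasquier [9]. It gives uniqueness of the Brownian motion issued from the extinction point of a strictly convex hypersurface. Much is known about singularities of mean convex flows [24] and of flows in $\mathbb R^3$ [2, 8], and almost every level set is a unit density Brakke flow [14]. We use none of these results. A bound on the size of the singular set would in any case not settle the question for a process that starts on that set.

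The proof has to overcome three obstacles.

1. The boundary has no known structure, so there is no given equation whose solutions could be compared. Even uniformly elliptic martingale problems may have several solutions when their coefficients are merely measurable [19]. We replace regularity by a smooth *barrier*: a nearby flow that admissible paths cannot touch. It forces all of them to diffuse almost parallel to it.

2. Two hyperplane diffusions can be coupled so that the logarithm of their distance is a local supermartingale, as Neel [20] observed for minimal surfaces in $\mathbb R^3$. This estimate is critical and does not prevent them from separating. We gain a small power of the distance by means of a corrector that depends on the two hyperplanes. The barrier bounds the number of times this corrector must be updated.

3. The logarithm of the distance to the barrier is critical as well. A strict gain appears only after averaging in space and adding a divergence term.

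We do not prove uniqueness at boundary points that are not tame, and we do not treat anisotropic noise.

Section 2 sets up the problem and Section 3 states the results. Examples and extensions are given in Sections 4 and 5. Section 6 contains the proofs, except for a gluing lemma which is left to the Appendix.

**Notations.** For a unit vector $\nu$, we set $\Pi_\nu:=I-\nu\nu^\top$. A symmetric matrix $H$ is identified with its bilinear form $H(\cdot,\cdot)$. The open ball of centre $x$ and radius $r$ is $B_r(x)$, and $B_r:=B_r(0)$. The symbols $\nabla$, $D^2$ and $*$ refer to space variables. We write $\mathcal L^a:=\partial_t+\mathrm{Tr}[aD^2]$.

## 2 The control problem and its viability domain

### 2.1 Problem formulation

Fix $n\ge2$ and a horizon $T$. All initial times $t\le T$ are allowed. The convex hull of the projections $\Pi_\nu$ of $\mathbb R^k$ is
$$\mathbb A_k:=\{a\text{ symmetric}:\ 0\le a\le I,\ \mathrm{Tr}\,a=k-1\}.$$
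Let $Z$ be the canonical process on $C((-\infty,T];\mathbb R^n)$. For $X=(t,z)$, let $\mathcal P_X$ be the set of laws under which $Z=z$ up to time $t$ and $Z$ is a martingale on $[t,T]$ with
$$d\langle Z\rangle_s=2a_s\,ds,\qquad a_s\in\mathbb A_n .$$

Throughout, $G$ is a non-empty closed set with compact boundary, and $f$ is bounded and uniformly continuous. We define
$$\mathcal U_X:=\{\mathbb P\in\mathcal P_X:\mathbb P[Z_T\in G]=1\},\qquad D:=\{X:\mathcal U_X\neq\emptyset\},\qquad V(X):=\sup_{\mathbb P\in\mathcal U_X}\mathbb E^{\mathbb P}[f(Z_T)].$$
The slice of $D$ at time $s$ is $D_s$. Its interior and its boundary in $\{t<T\}$ are $\mathrm{int}_pD$ and $\partial_ZD$.

Since $\mathbb A_n$ is convex and compact, the following classical properties hold, see e.g. [11].

**(P1)** If $X_k\to X$ and $\mathbb P_k\in\mathcal P_{X_k}$, then $(\mathbb P_k)$ is tight and its limit points belong to $\mathcal P_X$.

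**(P2)** The family $(\mathcal P_X)$ is stable under conditioning and measurable concatenation at stopping times.

It follows that $D$ is closed, that $V$ is upper-semicontinuous and satisfies the dynamic programming principle, and that admissible paths stay in $D$.

### 2.2 Interpretation as a mean curvature flow

Let $g$ be Lipschitz and constant outside a compact set. Let $u$ be the continuous viscosity solution [7, 13] of
$$\partial_tu+\Delta u-\frac{D^2u(\nabla u,\nabla u)}{|\nabla u|^2}=0,\qquad u(T,\cdot)=g.\tag{2.1}$$

**Theorem 2.1** ([6, 22]). *We have $u(X)=\max_{\mathbb P\in\mathcal P_X}\operatorname{ess\,inf}_{\mathbb P}\,g(Z_T)$. In particular, the viability domain of $\{g\ge c\}$ is $\{u\ge c\}$.*

The formula shows that $u(t,\cdot)$ has the Lipschitz bound of $g$, and that $g\mapsto u$ is non-expansive in the uniform norm.

Let $D^\varepsilon$ be the viability domain of $G^\varepsilon:=\{\mathrm{dist}(\cdot,G)\le\varepsilon\}$. By (P1), $\bigcap_{\varepsilon>0}D^\varepsilon=D$.

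**Definition 2.1.** A point $X\in\partial_ZD$ is *tame* if there are $\varepsilon_k\to0$ and $Y_k\to X$, with $Y_k\notin D^{\varepsilon_k}$, such that
$$\log(1/\varepsilon_k)=o\big(\log^2|Y_k-X|\big).\tag{2.2}$$

**Remark 2.1.** For every $X\in\partial_ZD$, the distance from $X$ to the complement of $D^\varepsilon$ tends to $0$ with $\varepsilon$. Tameness only asks for a rate along a sequence. Any power of $\varepsilon$ is enough, and so is $\exp(-\log^{2/3}(1/\varepsilon))$.

## 3 Uniqueness on the boundary

### 3.1 Formal discussion

**In the interior.** The constraint is inactive, and $V$ should solve
$$-\max_{a\in\mathbb A_n}\mathcal L^aV=0.\tag{3.1}$$

**On a smooth part of the boundary.** The control has to be the unit normal, so there is nothing to optimize. Hence $V$ is linear in $f$ and solves the heat equation $\mathcal L^{\Pi_\nu}V=0$ on the moving hypersurface.

**On a singular part.** Staying on a weak mean curvature flow does not determine a law. The union of two crossing lines is a static weak flow, and a path started at the crossing may follow either line. Any proof must therefore use the fact that $\partial_ZD$ borders the complement of $D$.

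To formulate the heat equation without a normal vector, we follow the mechanism of [4, Proposition 3.1]. Let $M$ be the closure of $\partial_ZD$.

**Definition 3.1.** A bounded upper-semicontinuous function $w:M\to\mathbb R$ is a *subsolution of the heat equation on $M$* if $\max_{a\in\mathbb A_n}\mathcal L^a\varphi(X)\ge0$ whenever $\varphi$ is smooth and $w-\varphi$ has a local maximum, relative to $M$, at $X\in\partial_ZD$. A function $w$ is a *supersolution* if $-w$ is a subsolution, and a *solution* if it is both.

Where $M$ is smooth, one may subtract from $\varphi$ a large multiple of the squared distance to the slices of $M$. This forces $a$ to be the tangential projection, so the usual notion is recovered.

### 3.2 Main results

The first statement holds at all boundary points. Its first half is a stochastic counterpart of the barrier property of Quincampoix [21].

**Theorem 3.1.** *Let $X=(t,z)\in\partial_ZD$ and $\mathbb P\in\mathcal U_X$. Then, $\mathbb P$-a.s., $(s,Z_s)\in\partial_ZD$ for all $s\in[t,T)$, and $a_s$ is a projection of rank $n-1$ for a.e. $s\in[t,T]$.*

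Our main result is the following.

**Theorem 3.2** (Uniqueness). *If $X\in\partial_ZD$ is tame, then $\mathcal U_X$ consists of a single law $\mathbb P_X$. Moreover, if $X_k\to X$, $\mathbb P_k\in\mathcal P_{X_k}$ and $\mathrm{dist}(Z_T,G)\to0$ in $\mathbb P_k$-probability, then $\mathbb P_k\to\mathbb P_X$ weakly.*

**Theorem 3.3** (Exceptional levels). *Let $g$ be Lipschitz and constant outside a compact set, and let $u$ solve (2.1). There is a set $\mathcal N\subset\mathbb R$ of Hausdorff dimension zero such that, for $c\notin\mathcal N$ and $G=\{g\ge c\}$,*
$$\partial_ZD=\{u=c\}\cap\{t<T\},$$
*and every point of this set is tame.*

### 3.3 Dirichlet boundary condition without smoothness

For $X\in M$ with $t=T$, let $\mathbb P_X$ be the law of the constant path.

**Theorem 3.4.** *Assume that every point of $\partial_ZD$ is tame, and set $\mathcal V(X):=\mathbb E^{\mathbb P_X}[f(Z_T)]$ on $M$.*

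1. *The family $(\mathbb P_X)_{X\in M}$ is weakly continuous and strong Markov, and its paths stay in $M$.*
2. *The function $\mathcal V$ is the unique solution of the heat equation on $M$ equal to $f$ at time $T$. Subsolutions that lie below $f$ at time $T$ lie below $\mathcal V$, and the symmetric statement holds for supersolutions.*
3. *The function $V$ is continuous on $D$. It is the unique bounded continuous function on $D$ which solves (3.1) on $\mathrm{int}_pD$ in the viscosity sense and satisfies*
$$V=\mathcal V\ \text{ on }\partial_ZD,\qquad V(T,\cdot)=f\ \text{ on }G.$$

## 4 Examples of application

### 4.1 Level set flows

Let $g$ and $c\notin\mathcal N$ be as in Theorem 3.3. From each point $X$ of the level set flow $\{u=c\}$, exactly one law of $\mathcal P_X$ stays on the flow. It depends continuously on $X$, including at singular points. No smoothness, finite area or curvature sign is required of the initial set $\{g=c\}$.

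### 4.2 Star-shaped targets

Suppose that $G$ is compact and star-shaped with respect to every point of a closed ball of radius $b>0$ centred at $0$. Then $G^\varepsilon\subset\lambda G$ with $\lambda:=1+\varepsilon/b$.

The dilation $S_\lambda(t,z):=(T-\lambda^2(T-t),\lambda z)$ maps $D$ onto the viability domain of $\lambda G$. Given $X\in\partial_ZD$, pick $Y\notin D$ with $|Y-X|\le\varepsilon$. Then $S_\lambda Y\notin D^\varepsilon$ and $|S_\lambda Y-X|=O(\varepsilon)$. All boundary points are therefore tame, and Theorem 3.4 applies to this target.

## 5 Possible extensions

### 5.1 Constraints in probability

Let $V(Y;p)$ be the value obtained under the constraint $\mathbb P[Z_T\in G]\ge p$. By Theorem 3.2, $V(Y;p)\to\mathbb E^{\mathbb P_X}[f(Z_T)]$ when $X$ is tame and $(Y,p)\to(X,1)$ along feasible pairs. For the present dynamics and at such points, this identifies the boundary condition at $p=1$ asked about in [4, Remark 5.2].

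### 5.2 Tangential drifts

One may add to $Z$ a drift $2a_s\,b(s,Z_s)$, with $b$ bounded and Borel. The Girsanov density $\exp(\int b\cdot dZ-\int b\cdot ab\,ds)$ maps the old admissible laws bijectively onto the new ones. Hence $D$ is unchanged, and Theorem 3.1 and the uniqueness part of Theorem 3.2 remain true.

## 6 Proofs

In Sections 6.1 to 6.5, $N:=n+1$, and $C$ denotes constants that depend only on $n$.

### 6.1 A smooth barrier

Fix $X=(t,z)\in\partial_ZD$, $\varepsilon\in(0,\frac12)$, $R>0$, and $Y=(t_1,z_1)\notin D^\varepsilon$ with $t_1<T$ and
$$\delta:=|X-Y|^{1/2}\le1.$$
Set $s_0:=t\vee t_1$.

**Lemma 6.1.** *There is a smooth family $(\Sigma_s)_{s\le T}$ of entire graphs in $\mathbb R^N$, moving by mean curvature in reversed time, such that $(z_1,0)\in\Sigma_{t_1}$ and*
$$\mathrm{dist}(x,D_s)\ge\varepsilon/2\quad\text{for all }s\in[s_0,T],\ (x,y)\in\Sigma_s\cap B_{R+1}.\tag{6.1}$$

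**Proof.** Let $u$ solve (2.1) with $g:=-(\mathrm{dist}(\cdot,G)\wedge1)$. By Theorem 2.1, $D=\{u=0\}$, $u(Y)<-\varepsilon$, and $u$ is $1$-Lipschitz in space.

We use the approximation of [13, Section 4]. For smooth terminal data which are constant outside a compact set, equation (2.1) with denominator $\kappa^2+|\nabla u|^2$ has a smooth solution $u^\kappa$. The graphs of $u^\kappa/\kappa$ move by mean curvature in reversed time, and $u^\kappa$ converges locally uniformly to the level set solution along a sequence $\kappa\to0$.

After smoothing $g$, we can thus arrange that $\kappa(R+1)\le\varepsilon/4$, and that $|u^\kappa-u|\le\varepsilon/8$ at $Y$ and on $[s_0,T]\times B_{R+1}$. Let
$$\Sigma_s:=\{(x,y):u^\kappa(s,x)-\kappa y=u^\kappa(Y)\}.$$
The points considered in (6.1) then satisfy $u(s,x)<-\varepsilon/2$. $\square$

Given $\mathbb P\in\mathcal U_X$, we append to $Z$ a last coordinate equal to $\sqrt2$ times an independent Brownian motion started from $0$ at time $t$. Until the end of Section 6.5, $Z$ denotes this $\mathbb R^N$-valued martingale, and $a_s\in\mathbb A_N$ denotes the former matrix completed by a diagonal entry $1$. Set
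$$d(s,x):=\mathrm{dist}(x,\Sigma_s),\qquad \tau_*:=\inf\{s\ge s_0:|Z_s|\ge R\}\wedge T.$$
Admissible paths stay in $D$, so (6.1) gives
$$d(s,Z_s)\ge\varepsilon/2\quad\text{for }s\in[s_0,\tau_*],\text{ on }\{s_0<\tau_*\}.\tag{6.2}$$

### 6.2 Differential inequalities for the distance

The function $d$ is locally Lipschitz, and it is locally semiconcave in space on $\{d>0\}$. For each $s$, almost every $x$ has a unique nearest point on $\Sigma_s$ and is not focal, by the theorems of Rademacher and Sard. Near such a point $(s,x)$, the function $d$ is smooth.

Let $k_i$ and $v_i$, $1\le i\le N-1$, be the principal curvatures and directions at the nearest point, with the appropriate orientation. We have the classical formulas
$$1+dk_i>0,\qquad D^2d=\sum_i\frac{k_i}{1+dk_i}\,v_iv_i^\top,\qquad \partial_sd=-\sum_ik_i .\tag{6.3}$$
By dominated convergence, spatial mollifications of $d$ are $C^{1,2}$, and so are those of $\log d$ away from the barrier.

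From (6.3) we get $\partial_s(d^2)\le2(N-1)$. Since $d(t_1,(z_1,0))=0$, it follows that
$$\mathbb E[d(s_0,Z_{s_0})^2]\le C\delta^2.\tag{6.4}$$

The next lemma refines the fact that the distance to a mean curvature flow is supercaloric, see [12]. The divergence term in its proof is modelled on the entropies for the eikonal equation of Jin and Kohn [17].

**Lemma 6.2.** *For each $s$ and $a\in\mathbb A_N$, the distribution $\mu_a:=-\mathcal L^a\log d(s,\cdot)$ is a non-negative measure on $\{d(s,\cdot)>0\}$. If $0<\eta\le\frac1{100}$ and $\frac r{2\eta}\le d(s,x)\le\frac{2r}\eta$, then*
$$\frac{\eta^2}{r^2}\int_{B_r(x)}a(\nabla d,\nabla d)\ \le\ C\eta^{-1/2}\,\mu_a(B_{2r}(x)).\tag{6.5}$$

**Proof.** By linearity we may take $a=\Pi_\nu$. Set $c:=\nu\cdot\nabla d$ and $q:=|\Pi_\nu\nabla d|^2=1-c^2$. For $\gamma\in[0,\frac14]$, define
$$\mathcal A(p):=\Pi_\nu p+\gamma\,(p\cdot\nu)\,|\Pi_\nu p|^2\,\nu .$$

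**1. Pointwise bound.** Where $d$ is smooth, $\mathrm{div}\,\mathcal A(\nabla d)=\Delta d-b\,\partial_{\nu\nu}d$ with $b:=1-\gamma(1-3c^2)$. Put $\kappa_i:=b(\nu\cdot v_i)^2\ge0$ and $\kappa:=\sum_i\kappa_i=bq$. Then
$$1-\kappa=c^2+\gamma(1-3c^2)q\ \ge\ (1-3\gamma)c^2+\gamma q\ \ge\ \gamma.$$
With $y_i:=1+dk_i>0$, formula (6.3) yields
$$d\,\big(\partial_sd+\mathrm{div}\,\mathcal A(\nabla d)\big)=\sum_i\Big(2-\kappa_i-\frac{1-\kappa_i}{y_i}-y_i\Big)\le\sum_i\big(1-\sqrt{1-\kappa_i}\big)^2\le\kappa\,\frac{1-\sqrt{1-\kappa}}{1+\sqrt{1-\kappa}}.$$
For $\gamma=0$, the right-hand side is at most $(1-|c|)q$. For $\gamma>0$ it is at most $(1-\sqrt\gamma)q$, because $\kappa\le(1+2\gamma)q\le(1+\sqrt\gamma)q$.

**2. Passage to distributions.** For $|p|\le1$,
$$\xi\cdot D\mathcal A(p)\xi\ \ge\ |\Pi_\nu\xi|^2+\gamma|\Pi_\nu p|^2(\xi\cdot\nu)^2-2\gamma|\Pi_\nu\xi|\,|\Pi_\nu p|\,|\xi\cdot\nu|\ \ge\ 0.$$
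Let $d_h$ be spatial mollifications of $d$. They satisfy $|\nabla d_h|\le1$, and their Hessians are locally bounded above, uniformly in $h$. Hence $\mathrm{div}\,\mathcal A(\nabla d_h)$ is locally uniformly bounded above. It converges a.e. to the pointwise value computed in Step 1.

By Fatou's lemma, the bounds of Step 1 hold in the sense of distributions. Since $\mathcal L^a\log d=\mathcal L^ad/d-q/d^2$, they read
$$\mu_a\ge\frac{|c|\,q}{d^2},\qquad\quad \mu_a\ge\sqrt\gamma\,\frac q{d^2}+\frac\gamma d\,\partial_\nu(cq).\tag{6.6}$$

**3. Localization.** On $B_{3r}(x)$ we have $\frac r{4\eta}\le d\le\frac{3r}\eta$. Take $\gamma=\eta$ and a cutoff $\phi$ with $\mathbf 1_{B_r(x)}\le\phi\le\mathbf 1_{B_{2r}(x)}$ and $|\nabla\phi|\le2/r$. Then $|\nabla(\phi/d)|\le C/(\eta d^2)$. Testing the second inequality of (6.6) against $\phi$, and then using the first, gives
$$\sqrt\eta\int\frac{\phi\, q}{d^2}\ \le\ \mu_a(B_{2r}(x))+C\int_{B_{2r}(x)}\frac{|c|\,q}{d^2}\ \le\ C\mu_a(B_{2r}(x)).\qquad\square$$

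### 6.3 One martingale near the barrier

Let $\beta\in(0,1)$ be the dimensional constant of Lemma 6.4 below. That lemma does not depend on the present section.

**Proposition 6.1.** *There is $\eta=\eta(n)\in(0,\frac1{100}]$ with the following property. There exist adapted, right-continuous, piecewise constant processes $r_s>0$ and $e_s\in\mathbb S^{N-1}$ on $[s_0,\tau_*)$ such that, with*
$$Q_s(a):=\frac1{|B_{r_s}|}\int_{B_{r_s}(Z_s)}a(\nabla d,\nabla d)(s,x)\,dx,$$
*the following holds.*

*(a) $\frac12d(s,Z_s)\le r_s/\eta\le2d(s,Z_s)$, and consecutive values $r^i,r^{i+1}$ of $r$ have ratio $2$ or $\frac12$.*

*(b) If $\nu$ is a unit vector with $|\Pi_\nu e_s|\ge\beta$, then $Q_s(\Pi_\nu)\ge1/C$.*

*(c) For every $\alpha\in(0,\eta]$,*
$$\mathbb E\Big[\int_{s_0}^{\tau_*}r_s^{\alpha-2}Q_s(a_s)\,ds+\sum_i(r^i)^\alpha\Big]\le\frac{C\delta^\alpha}\alpha .$$

*(d) If $\mathcal J$ is the number of jumps of $(r,e)$, then*
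$$\mathbb E\Big[\int_{s_0}^{\tau_*}r_s^{-2}Q_s(a_s)\,ds+\mathcal J\Big]\le C\log(1/\varepsilon).$$

**Proof.** **1. Stages.** Set $\tau_0:=s_0$, $d_i:=d(\tau_i,Z_{\tau_i})$ and
$$\tau_{i+1}:=\inf\{s\ge\tau_i:\ d(s,Z_s)\notin(d_i/2,2d_i)\}\wedge\tau_* .$$
Stage $i$ is *started* if $\tau_i<\tau_*$. It is *completed* if, in addition, $d_{i+1}\in\{d_i/2,2d_i\}$. On $[\tau_i,\tau_{i+1})$ we let $r_s:=r^i:=\eta d_i$, which gives (a). In this step, constants do not depend on $\eta$.

Consider a started stage. Write $r=r^i$, let $\mathbb E_i$ be the conditional expectation at $\tau_i$, and let $p_i$ be the conditional probability of completion. Define
$$A_i:=\int_{\tau_i}^{\tau_{i+1}}r^{-N}\mu_{a_s}(B_{2r}(Z_s))\,ds,\qquad \Theta_i:=d_i^{-2}\int_{\tau_i}^{\tau_{i+1}}Q_s(a_s)\,ds.$$
Fix a smooth probability density $\psi$, supported in $B_3$ and positive on $\overline{B_2}$, and let $\psi_r:=r^{-N}\psi(\cdot/r)$. Along the stage, $\psi_r*\log d$ differs from $\log d$ by at most $12\eta$. Itô's formula and (6.5) give
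$$\mathbb E_iA_i\le CL_i,\qquad \mathbb E_i\Theta_i\le C\eta^{-1/2}L_i,\qquad\text{where } L_i:=\mathbb E_i\log\frac{d_i}{d_{i+1}}+24\eta\le1.\tag{6.7}$$

Next consider the process $(\psi_{r/3}*\log d)(s,Z_s)$. Over the stage, its drift has total variation at most $CA_i$. By Jensen's inequality, its quadratic variation is at most $C\Theta_i$. On completion it has moved by at least $\frac12$. Hence $p_i\le C\,\mathbb E_i[A_i+\Theta_i]$. With (6.7), we obtain $c_1=c_1(n)>0$ such that
$$\mathbb E_i\log\frac{d_i}{d_{i+1}}\ \ge\ c_1\sqrt\eta\;p_i-24\eta.\tag{6.8}$$
We now fix $\eta\le\frac1{100}$ so small that $c_1\sqrt\eta\ge100\eta$.

**2. Counting the stages.** Let $\alpha\in(0,\eta]$. Since $e^{\alpha y}\le1+\alpha y+\alpha^2$ for $|y|\le\log2$, inequality (6.8) implies
$$\mathbb E_i[d_i^\alpha-d_{i+1}^\alpha]\ \ge\ 25\eta\,\alpha\,d_i^\alpha\,(4p_i-1).$$
Let $S_k:=\mathbb E\sum_{i\le k}d_i^\alpha\mathbf 1_{\tau_i<\tau_*}$. If stage $i+1$ is started, then stage $i$ was completed and $d_i^\alpha\ge d_{i+1}^\alpha/2$. Thus $\mathbb E\sum_{i\le k}d_i^\alpha p_i\mathbf 1_{\tau_i<\tau_*}\ge(S_k-S_0)/2$. Summing over $i\le k$ and using (6.2), we find
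$$S_k\ \le\ 2S_0+\frac1{25\eta}\,\mathbb E\Big[\frac{d_0^\alpha-(\varepsilon/2)^\alpha}\alpha\,\mathbf 1_{\tau_0<\tau_*}\Big].$$
We combine this with (6.4), first for fixed $\alpha$ and then in the limit $\alpha\to0$. Letting $k\to\infty$ gives
$$\mathbb E\sum_id_i^\alpha\mathbf 1_{\tau_i<\tau_*}\le\frac{C\delta^\alpha}\alpha,\qquad\quad \mathbb E\sum_i\mathbf 1_{\tau_i<\tau_*}\le C\log(1/\varepsilon).\tag{6.9}$$

**3. Directions.** Set $\zeta:=\beta^2/40$. We cut each stage into substages. At the beginning of a substage, let $e$ be a measurably chosen unit vector pointing from $Z$ to a nearest point of the barrier. The quantity
$$\Gamma_s:=d(s,Z_s)-d(s,Z_s+\tfrac r2e)$$
then equals $r/2$. The substage ends when $\Gamma$ reaches $(1-\zeta)r/2$, or when the stage ends. During the substage, $e_s:=e$.

Consider the cylinder $\{Z_s+b+\theta e:\ b\perp e,\ |b|\le\zeta r,\ 0\le\theta\le r/2\}\subset B_r(Z_s)$. Along each of its segments parallel to $e$, the function $d$ drops by at least $(1-5\zeta)r/2$. The mean of $|\nabla d+e|^2$ over the cylinder is therefore at most $10\zeta=\beta^2/4$. If $|\Pi_\nu e|\ge\beta$, the mean of $|\Pi_\nu\nabla d|^2$ over the cylinder is then at least $\beta^2/4$. This proves (b).

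**4. Counting the substages.** Define $\tilde\Gamma$ as $\Gamma$, with $\psi_{\zeta r/48}*d$ in place of $d$. Then $|\tilde\Gamma-\Gamma|\le\zeta r/8$, so $\tilde\Gamma$ moves by at least $\zeta r/4$ whenever $\Gamma$ reaches its threshold.

Both mollifiers are supported in $B_r(Z_s)$, and
$$\mathcal L^ad=-d\,\mu_a+a(\nabla d,\nabla d)/d .$$
Let $A$ and $\Theta$ be the parts of $A_i$ and $\Theta_i$ accumulated during the substage. The drift of $\tilde\Gamma/r$ has total variation at most $C(A+\Theta)$, and its quadratic variation is at most $C\Theta$. The conditional probability of reaching the threshold is thus bounded by $C$ times the conditional expectation of $A+\Theta$.

Summing over substages and using (6.7), the number $n_i$ of substages of stage $i$ satisfies $\mathbb E_i[n_i+\Theta_i]\le C$. Together with (6.9), this gives (c) and (d). $\square$

**Proof of Theorem 3.1.** Take $Y_k\to X$ outside $D$, and $\varepsilon_k\in(0,\frac12)$ such that $Y_k\notin D^{\varepsilon_k}$. The bound (c) does not involve $\varepsilon$. With $\alpha=\eta$, it shows that $\sup_{[s_0,\tau_*)}d(s,Z_s)\to0$ in probability as $k\to\infty$.

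When $s<\tau_*$ and $d(s,Z_s)<1$, the nearest point of $\Sigma_s$ projects outside $D_s$, by (6.1). Letting $k\to\infty$ and then $R\to\infty$, we see that the original path stays in the closure of the complement of $D$. It also stays in $D$, which proves the first claim.

The smallest eigenvalue of $a_s$ is at most $Q_s(a_s)$. By (c) and the same limits, it vanishes $ds\otimes d\mathbb P$-a.e. A singular element of $\mathbb A_N$ is a projection of rank $N-1$, and the second claim follows. $\square$

### 6.4 Coupling two hyperplanes

For $H$ symmetric and $a,a'\in\mathbb A_N$, define
$$\Psi(H;a,a'):=\min\mathbb E\big[H(\xi-\xi',\xi-\xi')\big],$$
where the minimum runs over pairs of centred random vectors with covariances $a$ and $a'$. By mixing such pairs, one sees that $\Psi$ is convex in $(a,a')$. The two couplings below are variants of the synchronous and mirror couplings of [18, 20].

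**Lemma 6.3.** *Let $\nu,\nu'$ be unit vectors with $|\nu+\nu'|\ge1$. Let $m:=(\nu+\nu')/|\nu+\nu'|$, and let $k\perp m$ be a unit vector. Then*
$$\Psi(H;\Pi_\nu,\Pi_{\nu'})\le|\nu-\nu'|^2H(m,m).\tag{6.10}$$
*Moreover, $\Psi(H;\Pi_\nu,\Pi_{\nu'})\le0$ if $H(m,m)\le0$ or if $\frac34H(m,m)+H(k,k)\le0$.*

**Proof.** The reflection $U:=I-2mm^\top$ maps $\nu^\perp$ onto $\nu'^\perp$. Let $\xi$ be a standard Gaussian vector of $\nu^\perp$. The choice $\xi'=U\xi$ gives $\xi-\xi'=2(\xi\cdot m)m$. Since $4|\Pi_\nu m|^2=|\nu-\nu'|^2$, this is (6.10).

Now let $v$ be a unit vector in $\nu^\perp\cap\mathrm{span}(m,k)$. Write $\xi=\xi_0+(\xi\cdot v)v$ and take $\xi':=U(\xi_0-(\xi\cdot v)v)$. Then
$$\xi-\xi'=2(\xi_0\cdot m)\,m+2(\xi\cdot v)(v\cdot k)\,k,$$
and the two terms are independent. The cost is $pH(m,m)+qH(k,k)$, where
$$q=4(v\cdot k)^2,\qquad p=|\nu-\nu'|^2-4(v\cdot m)^2=q-|\nu+\nu'|^2.$$
As $q\le4$, we have $0\le p\le q-1\le\frac34q$. This settles the case $H(m,m)>0$. $\square$

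Given unit vectors $e,e'$, change the sign of $e'$ if needed so that $e\cdot e'\ge0$. Let $m_0:=(e+e')/|e+e'|$. For $x\ne0$ and $\omega:=x/|x|$, define
$$\chi(x):=(\omega\cdot m_0)^2\big(1-(\omega\cdot m_0)^2\big)\in[0,\tfrac14],\qquad \ell(x):=\log|x|+4\alpha\chi(x).$$

**Lemma 6.4.** *There are $\beta,\alpha_0\in(0,1)$, depending only on $n$, such that for $\alpha\in(0,\alpha_0]$, $x\neq0$ and all unit vectors $\nu,\nu'$,*
$$\Psi\big(D^2(\exp\alpha\ell)(x);\Pi_\nu,\Pi_{\nu'}\big)\ \le\ C\alpha^2|x|^{\alpha-2}\Big(\mathbf 1_{|\Pi_\nu e|\ge\beta}+\mathbf 1_{|\Pi_{\nu'}e'|\ge\beta}\Big).$$

**Proof.** We have $D^2(\exp\alpha\ell)=\alpha|x|^{-2}\exp(\alpha\ell)\,H$, where $H=B+E$ and
$$B:=I-2\omega\omega^\top,\qquad E:=4\alpha D^2\chi(\omega)+\alpha\,pp^\top,\qquad p:=\omega+4\alpha\nabla\chi(\omega).$$
For small $\alpha$, we have $|p|\le2$ and $\|E\|\le C_0\alpha$, with $C_0=C_0(n)$. In Lemma 6.3 we always choose $k$ so that $\omega\in\mathrm{span}(m,k)$. Then
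$$B(m,m)+B(k,k)=0.$$

For arbitrary $\nu,\nu'$, choose signs with $\nu\cdot\nu'\ge0$. Lemma 6.3 gives $\Psi(B;\Pi_\nu,\Pi_{\nu'})\le0$, hence $\Psi(H;\Pi_\nu,\Pi_{\nu'})\le C\alpha$. This proves the claim when one of the indicators equals $1$.

Otherwise, choose signs so that $|\nu-e|\le2\beta$ and $|\nu'-e'|\le2\beta$. For small $\beta$, we have $|\nu+\nu'|\ge1$ and $|m-m_0|\le C\beta$. By Lemma 6.3, it suffices to assume $H(m,m)>0$ and to show that
$$\tfrac34H(m,m)+H(k,k)=E(m,m)+E(k,k)-\tfrac14H(m,m)$$
is non-positive. This is clear if $H(m,m)\ge8C_0\alpha$. If not, then $|B(m,m)|\le9C_0\alpha$, so that $|(\omega\cdot m)^2-\frac12|\le5C_0\alpha$.

On a plane containing $m_0$, with polar angle $\theta$ measured from $m_0$, we have $\chi=(1-\cos4\theta)/8$. On the unit circle, its planar Laplacian is $2\cos4\theta$, which equals $-2$ when $\cos^2\theta=\frac12$. By continuity and compactness,
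$$D^2\chi(\omega)(m,m)+D^2\chi(\omega)(k,k)\le-1$$
provided $\beta$ and $\alpha_0$ are small. Therefore $E(m,m)+E(k,k)\le-4\alpha+\alpha|p|^2\le0$. $\square$

### 6.5 Proof of the uniqueness theorem

Let $\mathbb P,\mathbb P'\in\mathcal U_X$. We apply Proposition 6.1 to both laws with the same barrier, and mark with a prime the objects attached to $\mathbb P'$. Let $0<\alpha\le\eta\wedge\alpha_0$.

**1. A Lyapunov function.** Fix a smooth convex function $h$ which is constant on $(-\infty,-1]$ and satisfies $h(y)=y$ for $y\ge0$. Given parameters $(r,e,r',e')$, set $\bar r:=r\vee r'$, $b:=\log(\bar r/2)$ and
$$\Phi(x):=\exp\Big(\alpha\big[b+h(\ell(x)-b)\big]\Big).$$
This function is smooth on $\mathbb R^N$, and $|x|^\alpha\le\Phi(x)\le C(|x|^\alpha+\bar r^\alpha)$. It equals $\exp(\alpha\ell)$ for $|x|\ge\bar r/2$ and is constant for $|x|\le\bar r/20$. For $|x|\le\bar r/2$, we have $\|D^2\Phi\|\le C\alpha\bar r^{\alpha-2}$.

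For $|x|<1$, its dependence on the parameters is as follows.

- A change of $e$ or $e'$ alters $\ell$ by at most $\alpha$, and has no effect on $\Phi(x)$ if $|x|\le\bar r/20$. It thus alters $\Phi(x)$ by at most $C\alpha^2$.
- Doubling or halving $r$ matters only if $\bar r$ changes and $|x|\le C r$. It alters $\Phi(x)$ by at most $C\alpha r^\alpha$. The same holds for $r'$.

We claim that, if $s<\tau_*\wedge\tau_*'$ and $x:=Z_s-Z'_s$ satisfies $|x|<1$, then for all $a,a'\in\mathbb A_N$,
$$\Psi(D^2\Phi(x);a,a')\le C\big(w_sQ_s(a)+w'_sQ'_s(a')\big),\qquad w_s:=\alpha r_s^{\alpha-2}+\alpha^2r_s^{-2}.\tag{6.11}$$
Here the parameters take their values at time $s$. The left-hand side is convex in $(a,a')$ and the right-hand side is affine, so we may take $a=\Pi_\nu$ and $a'=\Pi_{\nu'}$.

If $|x|\ge\bar r/2$, then (6.11) follows from Lemma 6.4 and property (b).

Suppose now that $|x|<\bar r/2$, say with $\bar r=r$. By (a), $d(s,Z'_s)\ge\frac r{2\eta}-\frac r2\ge\frac r{3\eta}$, so $r'\ge r/6$. The ball $B_{r/6}(Z'_s)$ therefore lies in both $B_r(Z_s)$ and $B_{r'}(Z'_s)$. Choose signs with $\nu\cdot\nu'\ge0$. For any unit vector $p$,
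$$|\nu-\nu'|^2\le4\big(|\Pi_\nu p|^2+|\Pi_{\nu'}p|^2\big).$$
Averaging over the small ball with $p=\nabla d$ gives $|\nu-\nu'|^2\le C(Q_s(\Pi_\nu)+Q'_s(\Pi_{\nu'}))$. Now (6.11) follows from (6.10).

**2. The coupling.** Fix $\lambda\in(0,1)$ and a partition $s_0<s_1<\dots<s_l=T$. Let $\Phi_j$ be $\Phi$ with the parameters of time $s_j$, and set
$$x_j:=Z_{s_j}-Z'_{s_j},\qquad J:=\min\{j:\ |x_j|\ge\lambda\ \text{ or }\ s_j\ge\tau_*\wedge\tau_*'\}.$$
We couple $Z$ and $Z'$ by Lemma A.1, with $H_j:=\mathbf 1_{j<J}D^2\Phi_j(x_j)$. On $\{J\ge1\}$,
$$|x_J|^\alpha\le\Phi_0(x_0)+\sum_{0\le j<J}\big[\Phi_j(x_{j+1})-\Phi_j(x_j)\big]+\sum_{1\le j<J}\big[\Phi_j(x_j)-\Phi_{j-1}(x_j)\big].$$

By (6.4), the first term contributes at most $C\delta^\alpha$ in expectation, and so does the event $\{J=0\}$.

For the last sum, we run through the individual jumps of the parameters and use Step 1. By (c) and (d), its expectation is at most $C\delta^\alpha+C\alpha^2\log(1/\varepsilon)$.

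For the middle sum we use Taylor's formula. First-order terms have mean zero. Since $\bar r\ge\eta\varepsilon/2$, the second and third derivatives of $\Phi_j$ are bounded independently of the partition. The remainders therefore vanish in the limit of small mesh. By Lemma A.1 and (6.11), the expectation of the middle sum is at most
$$C\sum_j(s_{j+1}-s_j)\,\mathbb E\big[\mathbf 1_{s_j<\tau_*}w_{s_j}Q_{s_j}(\bar a_j)+\mathbf 1_{s_j<\tau'_*}w'_{s_j}Q'_{s_j}(\bar a'_j)\big]+o(1).$$
Each term involves a single marginal. The linear form $\mathbf 1_{s<\tau_*}w_sQ_s$ is bounded, adapted and piecewise continuous in $s$. The sum thus converges to
$$\mathbb E\int_{s_0}^{\tau_*}w_sQ_s(a_s)\,ds+\mathbb E\int_{s_0}^{\tau'_*}w'_sQ'_s(a'_s)\,ds,$$
which is controlled by (c) and (d). Altogether, as the mesh tends to $0$,
$$\mathbb E|x_J|^\alpha\le C\big(\delta^\alpha+\alpha^2\log(1/\varepsilon)\big)+o(1).\tag{6.12}$$

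**3. Conclusion.** Let $F$ be a function of the values of the path at finitely many times in $(s_0,T]$. Assume that $|F|\le1$ and that $F$ is $1$-Lipschitz for the maximum norm. We include these times in the partition.

On $\{\tau_*=\tau'_*=T\}$, the inequality $\max_j|x_j|\ge\lambda$ implies $|x_J|\ge\lambda$. The probability of the complementary event tends to $0$ as $R\to\infty$, and the constant $C$ in (6.12) does not depend on $R$. Hence
$$\big|\mathbb E^{\mathbb P}F-\mathbb E^{\mathbb P'}F\big|\le\lambda+C\lambda^{-\alpha}\big(\delta^\alpha+\alpha^2\log(1/\varepsilon)\big).\tag{6.13}$$

Now let $X$ be tame, and let $F$ involve finitely many times in $(t,T]$. Given $K>0$, apply (6.13) to $(Y_k,\varepsilon_k)$, for large $k$, with
$$\delta_k:=|Y_k-X|^{1/2},\qquad \alpha_k:=K/\log(1/\delta_k).$$
Then $\delta_k^{\alpha_k}=\exp(-K)$ and $\lambda^{-\alpha_k}\to1$, while $\alpha_k^2\log(1/\varepsilon_k)\to0$ by (2.2). The left-hand side of (6.13) is therefore at most $\lambda+C\exp(-K)$. As $K$ and $\lambda$ are arbitrary, $\mathbb P=\mathbb P'$.

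The set $\mathcal U_X$ is non-empty because $D$ is closed. Finally, by (P1), any sequence $(\mathbb P_k)$ as in Theorem 3.2 is tight and has all its limit points in $\mathcal U_X$. It thus converges to $\mathbb P_X$. $\square$

### 6.6 Size of the set of exceptional levels

**Proof of Theorem 3.3.** The argument is of Sard type, in the spirit of the generic regularity method of [15]. For $k,j\ge1$, let $E_{k,j}$ be the set of points $X$ with $t<T$ such that
$$u(Y)\ge u(X)-|Y-X|^k\quad\text{whenever }|Y-X|\le1/j .$$
Two points of $E_{k,j}$ within distance $1/j$ satisfy $|u(X)-u(Y)|\le|X-Y|^k$. Hence $u(E_{k,j})$ has Hausdorff dimension at most $(n+1)/k$, and
$$\mathcal N:=\bigcap_k\bigcup_ju(E_{k,j})$$
has dimension zero.

Let $c\notin\mathcal N$, and pick $k$ such that $c\notin\bigcup_ju(E_{k,j})$. If $u(X)=c$ and $t<T$, there are points $Y_j\to X$ with $u(Y_j)<c-|Y_j-X|^k$. In particular, $X\in\partial_ZD$.

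Let $L>0$ be a Lipschitz constant of $g$. Then $G^\varepsilon\subset\{g\ge c-L\varepsilon\}$, so $D^\varepsilon\subset\{u\ge c-L\varepsilon\}$ by Theorem 2.1. Consequently $Y_j\notin D^{\varepsilon_j}$ for $\varepsilon_j:=|Y_j-X|^k/L$, and $X$ is tame. The inclusion $\partial_ZD\subset\{u=c\}$ holds because $u$ is continuous. $\square$

### 6.7 The heat equation and the Dirichlet problem

**Proof of Theorem 3.4.** **1.** Continuity follows from Theorem 3.2, and from (P1) at time $T$. Paths stay in $M$ by Theorem 3.1. By (P2), the conditional law of the future after a stopping time $\tau$ belongs to $\mathcal U_{(\tau,Z_\tau)}$. It is therefore $\mathbb P_{(\tau,Z_\tau)}$.

**2.** The function $\mathcal V$ is continuous, and $\mathcal V(s,Z_s)$ is a $\mathbb P_X$-martingale. Suppose that $\mathcal V-\varphi$ has a local maximum on $M$ at $X\in\partial_ZD$. Let $\tau$ be the minimum of $t+h$ and the exit time from a small ball. Then $\varphi(X)\le\mathbb E^{\mathbb P_X}[\varphi(\tau,Z_\tau)]$. Itô's formula and the limit $h\to0$ give $\max_a\mathcal L^a\varphi(X)\ge0$. The same argument applies to $-\mathcal V$, so $\mathcal V$ is a solution.

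Let $w$ be a subsolution with $w\le f$ at time $T$, and set $f_j:=f-j\,(\mathrm{dist}(\cdot,G)\wedge1)$. Extend $w$ outside the closed set $M$ by a constant smaller than both $\inf w$ and $\inf f_j$. The extension is a bounded upper-semicontinuous subsolution of (3.1) in the whole space, and it lies below $f_j$ at time $T$. The standard theory of unconstrained control [10, 16] gives
$$w(X)\le\sup_{\mathbb P\in\mathcal P_X}\mathbb E^{\mathbb P}[f_j(Z_T)],\qquad X\in M.$$
As $j\to\infty$, limit points of maximizing laws belong to $\mathcal U_X=\{\mathbb P_X\}$, by (P1). Hence $w\le\mathcal V$. Replacing $f$ by $-f$ gives the statement for supersolutions.

**3.** By Theorem 3.2, $V$ is continuous at each point of $\partial_ZD$, where it equals $\mathcal V$. By (P1), it is continuous at time $T$, where it equals $f$.

Dynamic programming shows, as in [4, Section 6.2], that $V$ is a subsolution of (3.1) on $\mathrm{int}_pD$ and that its lower-semicontinuous envelope $V_*$ is a supersolution. These bounded functions agree on the whole boundary of $\mathrm{int}_pD$. The comparison principle [10, Section 8] applies, since its proof for the constant coefficient equation (3.1) does not depend on the shape of the domain. It yields $V=V_*$, as well as uniqueness. $\square$

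## Appendix: Gluing two martingales along a partition

Let $Z,Z'$ be continuous martingales with covariation rates $2a_s$ and $2a'_s$, where $a_s,a_s'\in\mathbb A_N$. On extensions of their probability spaces, $dZ=\sqrt2\,a^{1/2}dW$ and $dZ'=\sqrt2\,(a')^{1/2}dW'$. The *past* of $Z$ means the past of $(Z,W)$.

Given a partition $(s_j)$, set $h_j:=s_{j+1}-s_j$ and $x_j:=Z_{s_j}-Z'_{s_j}$. Let $\bar a_j\in\mathbb A_N$ be the conditional expectation of $h_j^{-1}\int_{s_j}^{s_{j+1}}a_s\,ds$ given the past of $Z$ at time $s_j$, and define $\bar a_j'$ likewise.

**Lemma A.1.** *Let $H_j$ be Borel functions of the two pasts at time $s_j$, whose values are symmetric matrices of norm at most $K$. There is a coupling of $Z$ and $Z'$, with joint past $\mathcal G_j$ at time $s_j$, such that $\mathbb E[x_{j+1}-x_j\,|\,\mathcal G_j]=0$ and*
$$\sum_j\mathbb E\Big|\,\mathbb E\big[\tfrac12H_j(x_{j+1}-x_j,x_{j+1}-x_j)\,\big|\,\mathcal G_j\big]-h_j\Psi(H_j;\bar a_j,\bar a'_j)\Big|\le K\,o(1).$$
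*The term $o(1)$ depends only on the partition and on the two laws, and it vanishes with the mesh.*

**Proof.** The cross-covariance of two vectors with covariances $a,a'$ has the form $a^{1/2}O^\top(a')^{1/2}$ with $\|O\|\le1$. The cost defining $\Psi$ is affine in $O$, so it is minimized by an orthogonal matrix. Let $O_j$ be a Borel choice of such a minimizer for $(H_j,\bar a_j,\bar a'_j)$.

Take the two pasts at time $s_0$ independent. Given $\mathcal G_j$, draw an independent Brownian path $B$ on $[s_j,s_{j+1}]$. Continue $(Z,W)$ according to its conditional law given its own past and given that the increments of $W$ are those of $B$. Continue $(Z',W')$ in the same way, with $O_jB$ in place of $B$. Both $B$ and $O_jB$ are Brownian motions independent of $\mathcal G_j$. Each process therefore keeps its original conditional law.

As the mesh tends to $0$, the step process $\bar a$ converges to $a$ in $L^2(ds\otimes d\mathbb P)$, and so do the square roots. Hence
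$$\sum_j\mathbb E\big|Z_{s_{j+1}}-Z_{s_j}-\sqrt2\,\bar a_j^{1/2}(W_{s_{j+1}}-W_{s_j})\big|^2\to0,$$
and the same holds for $Z'$. For the Gaussian increments in this formula, the conditional cost is exactly $h_j\Psi(H_j;\bar a_j,\bar a'_j)$. The Cauchy-Schwarz inequality completes the proof. $\square$
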